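# Many accelerated methods for the oracle cost of one

Claude

*Autonomous unpublished manuscript*

**Abstract**

Monteiro, Ortiz and Svaiter proposed choosing the weights of Nesterov's method greedily, after the oracle has answered. We show that this rule lets one sequence of oracle calls serve many runs of the method at once. Take $m$ runs on the same convex function, with different starting points, norms, stepsizes and strong convexity parameters. Every run whose parameters are valid for the oracle reaches its usual guarantee within $(1+3\epsilon)N$ shared calls, plus a term of order $m/\epsilon$ times a logarithm. Here $N$ is its usual iteration bound and $\epsilon\in(0,1]$ is arbitrary. Separate runs cost $mN$ calls. For smooth convex minimization from $m$ starting points, deterministic methods need at least $\max\{(1-o(1))N,\,m-1\}$ calls, and methods with prescribed coefficients need $\Omega(mN)$. As an application, a method that knows the smoothness constant but nothing about growth matches the bound of every restart schedule, up to a factor arbitrarily close to one and a polylogarithmic term per restart. All bounds count oracle calls; the remaining work per call grows with the number of runs.

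## 1 Introduction

Nesterov's method [18] and its composite variants [3, 20] attain the optimal rate $\mathcal O(1/k^2)$ with acceleration parameters that are fixed in advance. Monteiro, Ortiz and Svaiter [16] instead make the weight of each new lower bound as large as the observed data permit. They prove that the classical guarantee survives, and their restarted variants perform well in experiments. Later work applies the same principle to a bundle of lower bounds [8, 9]. For a single run, however, adaptivity cannot improve the order of the worst-case rate, which is already optimal. One may therefore ask what it provably buys.

In practice a single run is seldom the whole task. One has several candidate starting points, preconditioners, strong convexity estimates or restart schedules, and does not know which is best. Trying $m$ of them multiplies the cost by $m$. *We prove that the greedy rule turns this multiplicative cost into an additive one, and that no choice of prescribed coefficients can do so.*

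The reason is a convexity property. Suppose that the oracle is called at a suitable average of the points that the runs would like to query. The greedy weight of a run, in units of its classical weight, is bounded below by a convex function of the depth of the new cut. Jensen's inequality then shows that the runs make, on average, one full step each. A scheduler converts this average into a guarantee for every run. The consequences are as follows.

a) A run with valid parameters and usual bound $N$ needs $(1+3\epsilon)N$ shared calls, plus $\mathcal O(m/\epsilon)$ times a logarithm (Theorem 3.1).

b) For smooth convex functions and $m$ starting points, the leading term is optimal among deterministic methods, and the additive term is optimal up to the logarithm for fixed $\epsilon$ (Theorem 4.1). Prescribed coefficients require $\Omega(mN)$ calls (Theorem 4.2).

c) Given the smoothness constant, one method matches the usual bound of Nesterov's method for every strong convexity parameter, and that of every restart schedule for every growth condition. The loss is a factor arbitrarily close to one, plus the additional terms stated in Theorems 3.2 and 3.3.

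Adaptation to unknown growth has been approached through heuristic restarts [16, 21], grid search [23] and communicating parallel copies [22, 26]. Recent parameter-free methods attain the optimal order of complexity [12, 14], and they also adapt to the smoothness, which the method in c) does not. To our knowledge, none of them retains the leading constant of the tuned method or handles an arbitrary collection of runs. Several warm starts are treated in [4] by running them in parallel, at a multiplicative cost.

Some of our ingredients have precedents. Exact subspace minimization [7, 17] can make one gradient useful to several estimate sequences, but it requires an inner solver at each iteration. In online learning, one gradient is shared among many learners in [5, 25]; the regret bounds there do not remove the dependence on how far apart the starting points are. Our scheduler is a variant of multiplicative weights [15], and the lifetimes in Section 3 follow [11].

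Section 2 states the framework and proves its main bound. Section 3 describes oracles to which it applies and derives a) and c). Section 4 proves b).

### 1.1 Notation

The space $\mathcal X$ is finite dimensional, with inner product $\langle\cdot,\cdot\rangle$ and induced norm $|\cdot|$. The dual of another norm $\|\cdot\|$ is $\|\cdot\|_*$. We write $t_+=\max\{t,0\}$ and $\log^+t=\log\max\{t,1\}$, with natural logarithms. Constants hidden in $\mathcal O_K(\cdot)$ depend only on $K$, and those in $\mathcal O(\cdot)$ are absolute.

## 2 A generic framework for sharing oracle calls

Consider the problem
$$f_*:=\min\{f(x):x\in\mathcal X\}\tag{1}$$
under the following assumptions:

A.1) $f$ is proper, closed and convex;

A.2) the solution set $X_*$ is non-empty;

A.3) an oracle, called at any $\tilde x\in\mathcal X$, returns a point $\tilde y$ with its finite value $f(\tilde y)$, an affine function $\gamma\le f$ with $f(\tilde y)\le\gamma(\tilde x)$, and a point $\hat x$.

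We write $v=\nabla\gamma$. If $v=0$, then $\tilde y\in X_*$ and we stop, so we assume $v\ne0$ from now on. The point $\hat x$ matters only in the strongly convex case.

A *setting* is a quadruple $(\|\cdot\|,d,\lambda,\mu)$. Here $\|\cdot\|$ is a norm, $\lambda>0$ and $\mu\ge0$. The function $d$ is closed and $1$-strongly convex for this norm, and it attains its minimum value $0$ at a point $u$, called the *center*. If $\mu>0$, the norm must come from an inner product. The *Euclidean setting* $(u,\lambda,\mu)$ uses $|\cdot|$ and $d=\frac12|\cdot-u|^2$.

A setting is *valid* if every answer of the oracle satisfies
$$f(\tilde y)\le\gamma(\tilde x)-\frac\lambda2\|v\|_*^2,\tag{2}$$
$$\gamma^\mu:=\gamma+\frac\mu2\|\cdot-\hat x\|^2\le f.\tag{3}$$
In a Euclidean setting, (2) is condition (4) of [16] with $\tau=1$. The framework may contain invalid settings, and it is not told which ones they are.

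Our benchmark is
$$T_{\lambda,\mu}(A):=\int_0^A\frac{dB}{\sqrt{\lambda B(1+\mu B)}}=\begin{cases}2\sqrt{A/\lambda},&\mu=0,\\[2pt] \dfrac{2}{\sqrt{\lambda\mu}}\operatorname{arcsinh}\sqrt{\mu A},&\mu>0.\end{cases}\tag{4}$$
The number $T_{\lambda,\mu}(d(x_*)/\rho)$, with $x_*\in X_*$, is the usual estimate-sequence bound on the iterations needed for accuracy $\rho$. For $\mu=0$ it is the count given by [16, Theorem 3.4]. For $\mu>0$ it corresponds to Nesterov's linear rate, since $T_{\lambda,\mu}(A)\le\log(2+4\mu A)/\sqrt{\lambda\mu}$.

Each run $j$ below has a setting $(\|\cdot\|_j,d_j,\lambda_j,\mu_j)$ with center $u_j$, and two numbers $\eta_j,\pi_j>0$. The $\pi_j$ of all runs ever started must sum to at most $1$. At all times, $y$ denotes a point of least value among the points $\tilde y$ returned so far.

**Shared-call (SC) framework**

0) Fix $\epsilon>0$ and let $c=1/(1+2\epsilon)$;

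1) retire or start runs at will, so that the set $J$ of active runs is finite and non-empty and $\sum_{j\in J}\eta_j\le\epsilon$; to start run $j$, obtain an oracle answer at $u_j$ (a stored one may be reused) and set
$$A_j=\lambda_j,\qquad \psi_j=d_j+\lambda_j\gamma^{\mu_j},\qquad \omega_j=\pi_j;$$

2) with all sums taken over $J$, compute
$$\delta=c\sum_j\eta_j\omega_j,\qquad q_j=\eta_j(\omega_j-2\delta)_+,\qquad p_j=\frac{q_j}{\sum_iq_i};\tag{5}$$

3) let $x_j=\operatorname{argmin}\psi_j$, $\beta_j=1+\mu_jA_j$ and $r_j=\sqrt{\lambda_j\beta_j/A_j}$; call the oracle at
$$\tilde x=\frac{y+\sum_jp_jr_jx_j}{1+\sum_jp_jr_j},\tag{6}$$
and let $y^+$ be the better of $y$ and $\tilde y$;

4) for each $j\in J$, let $a_j$ be the largest $a\ge0$ such that
$$\frac{a^2}{2\beta_j}\|v\|_{j,*}^2\le a\,[\gamma(x_j)-f(y^+)]+A_j\,[f(y)-f(y^+)],\tag{7}$$
and let $G_j=a_j/(r_jA_j)$; set $g_j=\min\{G_j,1/\eta_j\}$ if this answer satisfies (2) for setting $j$, and $g_j=1/\eta_j$ otherwise;

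5) for each $j\in J$, update
$$A_j\leftarrow A_j+a_j,\qquad\psi_j\leftarrow\psi_j+a_j\gamma^{\mu_j},\qquad \omega_j\leftarrow\omega_j\,\frac{1+c\eta_j}{1+\eta_jg_j};\tag{8}$$
set $y\leftarrow y^+$ and return to step 1.

**end**

Three remarks are in order. First, $a=0$ satisfies (7), so $a_j$ is well defined. In a Euclidean setting with $\mu_j=0$, step 4 is the greedy problem (20) of [16] with the weight of the past held fixed. Second, $r_jA_j$ is essentially the weight that the classical method would prescribe. Thus $G_j$ measures the progress of run $j$ in classical steps, and it may be zero or very large. Third, in a Euclidean setting one stores only $A_j$, $\omega_j$ and $x_j$, with the update $x_j\leftarrow(\beta_jx_j+a_j(\mu_j\hat x-v))/(\beta_j+a_j\mu_j)$.

Our first lemma says that a valid run keeps its certificate wherever the oracle is called.

**Lemma 2.1.** *If run $j$ has a valid setting, then at all times while it is active,*
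$$f(y)\le f(x)+\frac{d_j(x)}{A_j}\qquad\forall x\in\mathcal X .$$

*Proof.* Drop the index $j$. By construction $\psi$ is $(1+\mu A)$-strongly convex, and (3) gives $\psi\le d+Af$. It therefore suffices to show that $Af(y)\le\min\psi$.

When the run starts, (2) gives
$$\min\psi\ge\min_x\Big\{\lambda\gamma(x)+\tfrac12\|x-u\|^2\Big\}=\lambda\gamma(u)-\frac{\lambda^2}2\|v\|_*^2\ge\lambda f(y).$$
The inequality persists whenever $f(y)$ decreases. If it holds before step 5, then strong convexity and (7) give
$$\min(\psi+a_j\gamma^\mu)\ge Af(y)+a_j\gamma(x_j)-\frac{a_j^2}{2\beta}\|v\|_*^2\ge(A+a_j)f(y^+).\qquad\square$$

The next lemma is the central observation.

**Lemma 2.2.** *Let $p$ be any probability vector on $J$, and let $\tilde x$ be given by (6). If the answer satisfies (2) for every $j$ with $p_j>0$, then*
$$\sum_jp_jG_j\ge1 .$$

*Proof.* Define
$$\Delta=\gamma(\tilde x)-f(y^+),\qquad D=f(y)-f(y^+)\ge0,\qquad e_j=r_j[\gamma(x_j)-f(y^+)].$$
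If $p_j>0$, then (2) gives $\Delta\ge\frac{\lambda_j}2\|v\|_{j,*}^2>0$. Substituting $a=Gr_jA_j$ in (7) and dividing by $A_j$ shows that $G_j$ is the largest $G\ge0$ with
$$\tfrac{\lambda_j}2\|v\|_{j,*}^2\,G^2\le e_jG+D .$$
Hence $G_j\ge h(e_j)$, where
$$h(e)=\frac{e+\sqrt{e^2+4\Delta D}}{2\Delta}$$
is the largest solution of $\Delta G^2\le eG+D$. The function $h$ is convex, and it is the same for all runs.

Let $\bar e=\sum_jp_je_j$. Since $\gamma$ is affine and $\gamma(y)\le f(y)$, relation (6) gives
$$\Delta\le\Big(1+\sum_jp_jr_j\Big)\Delta=\gamma(y)-f(y^+)+\bar e\le D+\bar e .$$
So $G=1$ satisfies $\Delta G^2\le\bar eG+D$, which means that $h(\bar e)\ge1$. By Jensen's inequality, $\sum_jp_jG_j\ge h(\bar e)\ge1$. $\square$

Lemma 2.2 does not prevent one run from receiving all the progress. The threshold $2\delta$ in (5) and the cap on $g_j$ deal with this possibility.

**Lemma 2.3.** *Step 2 is well defined. If run $j$ has taken part in $n$ iterations, then the numbers $g_j$ computed in them satisfy*
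$$\sum g_j\ge\frac n{1+3\epsilon}-\frac1{\eta_j}\log\frac1{\pi_j}.$$

*Proof.* We have
$$\sum_jq_j\ge\frac\delta c-2\delta\epsilon=\delta>0,\tag{9}$$
so $p$ is well defined. Let $s_j=\omega_j\eta_jg_j/(1+\eta_jg_j)$. We claim that $\sum_js_j\ge\delta$.

This is clear if some $s_j\ge\delta$, so suppose that $s_j<\delta$ for all $j$. If $p_j>0$, then $\omega_j>2\delta$, and hence $\eta_jg_j<1$. By step 4, (2) then holds for setting $j$ and $g_j=G_j$. For such $j$,
$$s_j=\eta_jg_j(\omega_j-s_j)\ge q_jG_j .$$
The claim follows from Lemma 2.2 and (9).

The updated weight of run $j$ is
$$(1+c\eta_j)(\omega_j-s_j)\le\omega_j-s_j+c\eta_j\omega_j .$$
By the claim and the definition of $\delta$, step 5 does not increase $\sum_j\omega_j$. Since the initial weights sum to at most $1$, we always have $\omega_j\le1$. Taking logarithms in (8) and using $\log(1+t)\le t$, we obtain
$$\log\pi_j+n\log(1+c\eta_j)-\eta_j\sum g_j\le0 .$$
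Finally, $\log(1+c\eta_j)\ge c\eta_j/(1+c\eta_j)\ge\eta_j/(1+3\epsilon)$, because $\eta_j\le\epsilon$. $\square$

It remains to convert the numbers $g_j$ into growth of $A_j$.

**Lemma 2.4.** *Suppose that an iteration changes the parameter of a valid run from $A$ to $A^+$. Then, with the index of the run dropped,*
$$g\le T_{\lambda,\mu}(A^+)-T_{\lambda,\mu}(A)+\frac1{2\eta}\log\frac{A^+}A .$$

*Proof.* The integrand in (4) is $1/(B\,r(B))$, where $r(B)=\sqrt{\lambda(1+\mu B)/B}$ is nonincreasing. Let $r=r(A)$ and $s=\log(1+rg)$. Since $g\le G$, we have $s\le\log(A^+/A)$. We may assume that $g>0$. Using $s/(e^s-1)\ge1-s/2$ and $g\le1/\eta$, we get
$$T_{\lambda,\mu}(A^+)-T_{\lambda,\mu}(A)\ge\frac sr=g\,\frac s{e^s-1}\ge g-\frac s{2\eta}.\qquad\square$$

We can now state the main bound.

**Theorem 2.5.** *Let run $j$ have a valid setting, and let $A>0$. Once the run has taken part in more than*
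$$(1+3\epsilon)\left[T_{\lambda_j,\mu_j}(A)+\frac1{\eta_j}\Big(\log\frac1{\pi_j}+\frac12\log^+\frac A{\lambda_j}\Big)\right]\tag{10}$$
*iterations, we have*
$$f(y)\le f(x)+\frac{d_j(x)}A\qquad\forall x\in\mathcal X .$$
*This holds regardless of the settings and starting times of the other runs.*

*Proof.* Suppose that $A_j<A$ after $n$ iterations. Summing Lemma 2.4 from the initial value $\lambda_j$ gives
$$\sum g_j\le T_{\lambda_j,\mu_j}(A)+\frac1{2\eta_j}\log^+\frac A{\lambda_j}.$$
By Lemma 2.3, $n$ is then at most (10). For larger $n$ we thus have $A_j\ge A$, and Lemma 2.1 applies. $\square$

## 3 Shared-call methods for some classes of convex functions

We first describe three oracles that satisfy A.3.

**First example** (the class of [16]). Suppose that, for some $L>0$ and each $\tilde x$, we can construct a proper closed convex model $m_{\tilde x}$ with
$$m_{\tilde x}\le f\le m_{\tilde x}+\frac L2|\cdot-\tilde x|^2 .$$
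This covers smooth functions with a simple nonsmooth term, as well as maxima and other Lipschitz monotone convex compositions of smooth convex functions. Let $\tilde y$ minimize the right-hand side, and let
$$v=L(\tilde x-\tilde y),\qquad\gamma=m_{\tilde x}(\tilde y)+\langle v,\cdot-\tilde y\rangle .$$
Then $v\in\partial m_{\tilde x}(\tilde y)$, so $\gamma\le f$. Moreover,
$$f(\tilde y)\le m_{\tilde x}(\tilde y)+\frac{|v|^2}{2L}=\gamma(\tilde x)-\frac{|v|^2}{2L}.$$
Thus every Euclidean setting $(u,1/L,0)$ is valid. A call costs one model, one resolvent and one function value, as does an iteration in [16].

The setting $(u,1/L,\mu)$ is valid with $\hat x=\tilde y$ if the models are $\mu$-strongly convex. It is valid with $\hat x=\tilde x$ if $f=\phi+h$, where $\phi$ is smooth and $\mu$-strongly convex on $\mathcal X$ and the model linearizes $\phi$.

**Second example** (smooth functions). Let $\phi$ be convex with an $L$-Lipschitz gradient on $\mathcal X$. By [2, Theorem 18.15], there is a proper closed convex function $f$ such that
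$$\phi(x)=\min_z\Big\{f(z)+\frac L2|z-x|^2\Big\}.$$
We have $\phi\le f$, and the two functions have the same minimizers and minimum value. It therefore suffices to minimize $f$. With $v=\nabla\phi(\tilde x)$ and $\tilde y=\tilde x-v/L$, we have
$$v\in\partial f(\tilde y),\qquad f(\tilde y)=\phi(\tilde x)-\frac{|v|^2}{2L}.$$
Take $\gamma=f(\tilde y)+\langle v,\cdot-\tilde y\rangle$ and $\hat x=\tilde y$. Then (2) holds with $\lambda=2/L$, and a call costs one evaluation of $(\phi,\nabla\phi)$. This factor of two is the one found in [10, 13].

If $\phi$ is $\mu$-strongly convex, then so is $f$, as one sees from the relation $f^*=\phi^*-|\cdot|^2/(2L)$ between the conjugates. In that case $(u,2/L,\mu)$ is valid.

**Third example** (unknown geometry). Let $f$ be convex and differentiable on $\mathcal X$. We are given $m$ pairs $(\|\cdot\|_j,L_j)$, and for at least one of them $\nabla f$ is $L_j$-Lipschitz from $\|\cdot\|_j$ to its dual norm. Let $\gamma$ be the linearization of $f$ at $\tilde x$, and let $\hat x=\tilde x$.

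Among the pairs still on the list, choose one that maximizes $\|v\|_{j,*}^2/L_j$, and let $\tilde y$ minimize $\gamma+\frac{L_j}2\|\cdot-\tilde x\|_j^2$. If (2) fails for this pair with $\lambda=1/L_j$, remove the pair from the list and choose again. A correct pair is never removed, and the accepted $\tilde y$ satisfies (2) for every pair on the list. Hence (2) always holds for each correct pair, and (3) holds when $f$ is $\mu$-strongly convex in its norm. A call costs one gradient and two function values, and the removals cost at most $m$ further function values in total.

Our first application is to a fixed collection of settings.

**Theorem 3.1.** *Assume A.1–A.3. Start $m$ runs at the outset, with $\eta_j=\epsilon/m$ and $\pi_j=1/m$. Let setting $j$ be valid, let $\rho>0$ and $x_*\in X_*\cap\operatorname{dom}d_j$, and put $N_j=T_{\lambda_j,\mu_j}(d_j(x_*)/\rho)$. Then $f(y)-f_*\le\rho$ after at most*
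$$m+1+(1+3\epsilon)\left[N_j+\frac m\epsilon\Big(\log m+\frac12\log^+\frac{d_j(x_*)}{\lambda_j\rho}\Big)\right]$$
*oracle calls.*

*Proof.* Starting the runs takes at most $m$ calls. If $d_j(x_*)=0$, Lemma 2.1 applies at once. Otherwise use Theorem 2.5 with $A=d_j(x_*)/\rho$. $\square$

The method does not need to know $\rho$, $x_*$ or the best index $j$. Its bound also contains no dependence on the other centers, norms or constants, however badly they were chosen.

We next use the freedom to start and retire runs. Assume that the Euclidean settings $(u,\lambda,0)$ are valid for a known $\lambda$, as in the first two examples.

**Tuning-free (TF) method**

0) Given $u_0\in\mathcal X$, $\lambda$ and an integer $K\ge1$, call the oracle at $u_0$ and store the answer; apply the SC framework with $\epsilon=2/K$ to the two families below;

1) for $i\ge0$, run $S_i$ has the Euclidean setting $(u_0,\lambda,\mu_i)$, where $\mu_0=0$ and $\mu_i=\lambda^{-1}(1+1/K)^{1-i}$ for $i\ge1$; start $S_0$ at the outset and $S_i$ after iteration $\lfloor(\lambda\mu_i)^{-1/4}\rfloor$, using the stored answer; never retire these runs, and take
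$$\eta=\frac1{K(i+1)(i+2)},\qquad\pi=\frac1{2(i+1)(i+2)};$$

2) for $l\ge1$, write $l$ as $2^i$ times an odd number; after iteration $Kl$, start run $R_l$ with the Euclidean setting $(y,\lambda,0)$, centered at the current $y$; retire it after $K^22^{i+1}$ iterations, and take
$$\eta=\frac1{K^2(i+1)(i+2)},\qquad\pi=\frac1{2l(l+1)}.$$

**end**

For each $i$, at most $K$ runs $R_l$ are active at one time. So in each family the active $\eta$'s sum to at most $1/K$, and the $\pi$'s sum to $1/2$. The TF method is therefore an instance of the framework. Its first $k$ iterations use at most $1+(1+1/K)k$ calls, and $\mathcal O(K\log(k+2))$ runs are active at iteration $k$.

**Theorem 3.2.** *Suppose that the setting $(u_0,\lambda,\mu)$ is valid for some $\mu\ge0$, not known to the method. For $\rho>0$, let*
$$A=\frac{\operatorname{dist}(u_0,X_*)^2}{2\rho},\qquad N=T_{\lambda,\mu}(A),\qquad\kappa=\min\Big\{\frac A\lambda,\frac1{\lambda\mu}\Big\},$$
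*and assume that $\kappa\ge1$. Then the TF method attains $f(y)-f_*\le\rho$ within*
$$\big(1+\mathcal O(1/K)+\mathcal O_K(\kappa^{-1/4})\big)\,N$$
*oracle calls.*

*Proof.* Treating the cases $\mu A\le1$ and $\mu A>1$ separately in (4), we find
$$N\ge\sqrt\kappa\,\log(2+\mu A),\qquad A/\lambda=\kappa\max\{1,\mu A\}.\tag{11}$$
If $\mu A\le1/K$, let $i=0$. Otherwise choose $i\ge1$ with $\mu/(1+1/K)\le\mu_i\le\mu$. This is possible because $\lambda\mu\le1$, and it gives $1/(\lambda\mu_i)\le2K\kappa$.

In both cases $S_i$ is valid. Comparing the integrands in (4) gives
$$T_{\lambda,\mu_i}(A)\le\sqrt{1+1/K}\;N .$$
Moreover, $i=\mathcal O_K(\log2\kappa)$, and $S_i$ starts within $\mathcal O_K(\kappa^{1/4})$ iterations. By (11), the second term in the bracket of (10) is
$$\mathcal O_K\big(\log^3(2\kappa)\log(2+\mu A)\big).$$
Again by (11), this term and the starting time are both $\mathcal O_K(\kappa^{-1/4}N)$. The result follows from Theorem 2.5. $\square$

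To describe growth conditions, let
$$\mathcal D(b)=\sup\{\operatorname{dist}(x,X_*):f(x)-f_*\le b\}.$$
Consider error levels $b_0>b_1>\dots>b_r>0$ with $\mathcal D(b_0)<\infty$. A restart scheme that knows $\mathcal D$ passes from level $b_{s-1}$ to level $b_s$ with the usual bound
$$N_s=\max\left\{1,\ \mathcal D(b_{s-1})\sqrt{\frac2{\lambda b_s}}\right\}.$$

**Theorem 3.3.** *Suppose that the first point returned by the oracle has error at most $b_0$. For every choice of levels as above, with $N=\sum_{s=1}^rN_s$, the TF method attains $f(y)-f_*\le b_r$ within*
$$\big(1+\mathcal O(1/K)\big)N+\mathcal O_K\big(r\log^3(2N)\big)$$
*oracle calls.*

*Proof.* Suppose that the error is at most $b_{s-1}$ after iteration $k$. Define
$$n(i)=1+\Big(1+\frac6K\Big)\Big[N_s+K^2(i+1)(i+2)\log\big(4(k+2^{i+1})^2N_s\big)\Big],$$
and let $i\ge0$ be the least index with $K^22^{i+1}\ge n(i)$. Then $i=\mathcal O_K(\log(2+k+N_s))$, so
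$$n(i)\le(1+6/K)N_s+\mathcal O_K\big(\log^3(2+k+N_s)\big).$$
The minimality of $i$ and the monotonicity of $n(\cdot)$ also give $K2^{i+1}\le2K+2n(i)/K$.

Within the next $K2^{i+1}$ iterations, a run $R_l$ starts for which $l\le k+2^{i+1}$ is an odd multiple of $2^i$. Its center has error at most $b_{s-1}$, so it lies within $\mathcal D(b_{s-1})$ of $X_*$.

Apply Theorem 2.5 to this run with $A=\lambda N_s^2/4$. Then $T_{\lambda,0}(A)=N_s$ and $\mathcal D(b_{s-1})^2/(2A)\le b_s$. The bound (10) is at most $n(i)-1$, and the run stays active for at least $n(i)$ iterations. Hence the error is at most $b_s$ after iteration
$$k+(1+\mathcal O(1/K))N_s+\mathcal O_K\big(\log^3(2+k+N_s)\big).$$

Summing over $s$, the total number $k_r$ of iterations satisfies
$$k_r\le(1+\mathcal O(1/K))N+\mathcal O_K\big(r\log^3(2+k_r+N)\big).$$
Since $r\le N$, this implies $k_r=\mathcal O_K(N^2)$. Substituting this estimate into the logarithm and counting the calls finishes the proof. $\square$

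For example, suppose that $f-f_*\ge\theta\operatorname{dist}(\cdot,X_*)^p$ on the initial sublevel set, with $\theta>0$. If $p>2$, geometric levels give an $N$ of order $b_r^{1/p-1/2}$, while $r$ is of order $\log(1/b_r)$. The additive term is then negligible as $b_r\to0$. If $p=2$, it is negligible when $\log^3N$ is small compared with $(\lambda\theta)^{-1/2}$. The theorem itself needs no power law, and it holds for all schedules simultaneously.

## 4 Lower bounds

We now consider convex functions $f$ with an $L$-Lipschitz gradient and a minimizer, in spaces of arbitrary finite dimension. A method receives $L$ and points $u_1,\dots,u_m$, and it evaluates $(f,\nabla f)$. For a given $N\ge2$, it must return a point $y$ such that
$$f(y)-f_*\le\frac L{N^2}\,\min_j\operatorname{dist}(u_j,X_*)^2.\tag{12}$$
Let $\mathcal C(m,N)$ be the least number of evaluations with which a deterministic method can always guarantee (12).

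### 4.1 Arbitrary deterministic methods

**Theorem 4.1.** *With $o(1)$ depending only on $N$ and vanishing as $N\to\infty$,*
$$\max\{(1-o(1))N,\ m-1\}\le\mathcal C(m,N)\le m+1+\Big(\sqrt N+\sqrt{3m\log(mN)}\Big)^2 .$$
*In particular, $\mathcal C(m,N)=(1+o(1))N$ whenever $m\log N=o(N)$.*

*Proof.* For the upper bound, use the second example of Section 3 with the settings $(u_j,2/L,0)$, and take $\eta_j=\epsilon/m$ and $\pi_j=1/m$. Theorem 2.5 with $A=N^2/(2L)$ gives (12) within
$$m+1+(1+3\epsilon)\Big(N+\frac m\epsilon\log(mN)\Big)$$
calls. It remains to minimize over $\epsilon>0$.

Drori [6] proved that, in sufficiently large dimension, every deterministic method making $k$ evaluations from a point within distance $R$ of a minimizer has worst-case error at least $(1-o(1))LR^2/k^2$. Taking all the $u_j$ equal gives the first lower bound.

For the second, let $L=1$ and let the $u_j$ be affinely independent. Suppose that the method makes at most $m-2$ evaluations, and regard its output as one more query. We maintain a finite convex function $h\ge0$ that vanishes on a set $U$ of centers. We also maintain that $h(z_i)>0$ for every past query $\tilde x_i$, where
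$$z_i=\operatorname{argmin}\Big\{h+\tfrac12|\cdot-\tilde x_i|^2\Big\}.$$
Initially $h=0$ and $U=\{u_1,\dots,u_m\}$.

At a new query $\tilde x_t$, let $z$ minimize $h+\frac12|\cdot-\tilde x_t|^2$. The set $U$ has at least two elements and is affinely independent, so some $u\in U$ satisfies $z\notin\operatorname{conv}(U\setminus\{u\})$. Choose an affine function $\ell$ with $\ell(z)>0$ and $\ell\le0$ on $U\setminus\{u\}$. Remove $u$ from $U$, and replace $h$ by $\max\{h,\sigma\ell\}$ with $\sigma>0$.

If $\sigma$ is small, this changes no value $h(z_i)$ with $i<t$. Since $h$ has only increased, the points $z_i$ and the corresponding minimum values are also unchanged. By strong convexity, the new minimizer satisfies $|z_t-z|^2\le2\sigma\ell(z)$. Hence $h(z_t)\ge\sigma\ell(z_t)>0$ for small $\sigma$.

Answer the query with the value and gradient of the Moreau envelope of $h$, which are $h(z_t)+\frac12|z_t-\tilde x_t|^2$ and $\tilde x_t-z_t$. The envelope $f$ of the final $h$ is convex, has a $1$-Lipschitz gradient, and agrees with all the answers. It vanishes at a surviving center, and it is positive at the output. This violates (12). $\square$

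### 4.2 Methods with prescribed coefficients

Let $L=1$. A method has *prescribed coefficients* if its queries are
$$\tilde x_t=\sum_{j=1}^mC_{tj}u_j+\sum_{i<t}H_{ti}\nabla f(\tilde x_i),\qquad\sum_jC_{tj}=1,\qquad t=1,\dots,k,$$
where $C$ and $H$ depend only on $m$ and $N$. The method then forms finitely many candidates of the same form, using all $k$ gradients. We allow it to select the best candidate at no cost.

The class includes separate runs of Nesterov's method and every fixed linear way of coupling them. The proof below combines the polynomial view of such methods (see, e.g., [1]) with the determinant bound familiar from linear systems theory.

**Theorem 4.2.** *If $N\ge8$ and a method with prescribed coefficients guarantees (12) for all convex quadratics with a minimizer and a $1$-Lipschitz gradient, then*
$$k\ge m\lfloor N/4\rfloor .$$

*Proof.* On $f(x)=\frac12\langle Qx,x\rangle$, every candidate has the form $\sum_iP_i(Q)u_i$. The polynomials $P_i$ do not depend on $Q$, and $\sum_iP_i(0)=1$. Call a candidate *$j$-pure* if $P_i=0$ for all $i\ne j$.

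We first show that for each $j$ there is a $j$-pure candidate with $\deg P_j\ge\lfloor N/4\rfloor$. Let $n=\lfloor N/4\rfloor-1\ge1$. The quadratic in [19, Theorem 2.1.7] provides a matrix $0\preceq Q_0\preceq I$ and a unit vector $e$ such that
$$\tfrac12\langle Q_0P(Q_0)e,P(Q_0)e\rangle\ge\frac3{32(n+1)^2}>\frac1{N^2}\tag{13}$$
for every polynomial $P$ with $\deg P\le n$ and $P(0)=1$.

Choose $t_0\in(0,1]$ that is not a root of any nonzero polynomial occurring in a candidate. Let
$$Q=\operatorname{diag}(Q_0,t_0),\qquad u_j=(e,0),\qquad u_i=(e,\sigma_i)\quad(i\ne j).$$
The right-hand side of (12) is at most $1/N^2$. The last coordinate of a candidate is $\sum_{i\ne j}P_i(t_0)\sigma_i$. Choose the vector $(\sigma_i)_{i\ne j}$ outside finitely many hyperplanes, and scale it up. Then every candidate that is not $j$-pure violates (12). By (13), so does every $j$-pure candidate of degree at most $n$. This proves the assertion.

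Select one such candidate for each $j$, and let $C'$ and $H'$ be their coefficient matrices. The $m\times m$ matrix of their polynomials is
$$P(t)=C'+tH'(I-tH)^{-1}C .$$
It is diagonal, so $\deg\det P\ge m\lfloor N/4\rfloor$. On the other hand, $H$ is strictly lower triangular, so $\det(I-tH)=1$. The Schur complement formula then gives
$$\det P(t)=\det\begin{pmatrix}I-tH&-C\\ tH'&C'\end{pmatrix}.$$
Only the first $k$ columns depend on $t$, and they do so affinely. Hence $\deg\det P\le k$. $\square$

### 4.3 Conclusions

With $m=N$ starting points, the greedy weights achieve (12) in $\mathcal O(N\log N)$ calls, whereas prescribed coefficients need $\Omega(N^2)$. The adaptive rule of [16] thus yields a polynomial worst-case improvement once more than one run is at stake.

The savings concern oracle calls, since every active run must still be updated at each iteration. We have not tested the methods numerically. We also do not know whether the logarithm in Theorem 4.1 can be removed. Finally, the linear rate that we share is the usual estimate-sequence rate. For smooth functions with a known small ratio $\mu/L$, the exponent of the optimal method of [24] is larger by a factor of about $\sqrt2$, and our argument does not cover that method.
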